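\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\ETE}{\mathrm{ETE}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\allowdisplaybreaks

\title{\bf Extreme Continuous Treatment Effects: Uniform Inference and the Exact Cost of Estimated Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the extreme quantile treatment effect (EQTE) and the extreme average treatment effect (EATE) of a continuous treatment under unconfoundedness. In the limit theorem of Huang, Li and Peng (2022), the two treatments are fixed, the estimated weights enter at first order, and the error carries a logarithmic extrapolation factor. We construct a doubly robust estimator that extrapolates from two widely separated thresholds. It converges faster, and its Gaussian approximation holds uniformly over all pairs of treatments and all sufficiently high quantile levels. This yields asymptotically exact simultaneous confidence bands. When the first-stage error dominates, we also determine the minimax error, including its constant. It equals the product of the two first-stage errors times an explicit factor that stays bounded at every polynomial tail level. One estimator attains this constant at all treatments and levels without knowing the first-stage errors.
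\end{abstract}

\section{Introduction}

This paper studies how accurately the effect of a continuous treatment on the far tail of an outcome can be learned when the adjustment for confounding is itself estimated. The targets are the extreme quantile treatment effect (EQTE) and the extreme average treatment effect (EATE) of Huang, Li and Peng (2022), hereafter HLP. They are the ratios of the $\alpha$-quantiles and of the $\alpha$-tail means at two treatments, for $\alpha$ close to one. Let $N$ be the sample size, $h$ the bandwidth, $k_N/N$ an intermediate tail probability and $\delta_N$ the error of the estimated weights. In the extreme case, Theorem 5.1 of HLP gives asymptotic normality at two fixed treatments, with relative error of order
\begin{equation}\label{eq:HLP}
\frac{\log[k_N/\{N(1-\alpha)\}]}{\sqrt{k_Nh}},\qquad\text{provided that}\quad k_Nh\delta_N^2\to0\quad\text{and}\quad k_Nh^3\to0 .
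\end{equation}
Their convergence is uniform when $1-\alpha$ varies by a bounded factor. Their result for the EATE requires a tail index below $1/2$.

Our starting point is that an error in the weights perturbs the logarithm of the survival function by at most about $\delta_N$ at every threshold. A Pareto tail is a straight line on the log--log scale. If its slope is fitted over a window of bounded length, the slope error is of order $\delta_N$, and extrapolation multiplies this by $\log N$. We use two thresholds whose logarithms can be of order $\log N$ apart, and the factor cancels. A regression adjustment further replaces $\delta_N$ by $b_N=\delta_N\epsilon_N$, where $\epsilon_N\le1$ is the relative error of an estimated conditional survival function. Omitting the adjustment corresponds to $\epsilon_N=1$.

The closest work is HLP. Its journal version (Huang, Li and Peng, 2025) also considers multiple pairs of treatments. Our comparisons refer to the 2022 version, which is the one available to us. Binary treatments are studied by Zhang (2018), Deuber et al.\ (2024) and Li and Castro-Camilo (2026). Conditional effects are studied by Wang, Cai et al.\ (2026) and Wang, Ji and Chen (2026), who both require the error of the weights to be negligible at first order. The latter authors also avoid the extrapolation factor, by pooling over a covariate on which the tail index does not depend. Here the index varies with the treatment. Uehara (2026) fits kernel-weighted generalized Pareto tails along a continuous treatment. Tan, Blanchet and Syrgkanis (2025) give a doubly robust estimator of a different tail effect, defined through multivariate regular variation. Away from the tails, bands for dose-response curves are given by Takatsu and Westling (2025) and Ai, Huang and Zhang (2026). Lower bounds that use only the accuracy of the first stage are due to Balakrishnan, Kennedy and Wasserman (2023) and, for average treatment effects, Jin and Syrgkanis (2024). We adopt their formulation.

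We make three contributions. First, Theorem \ref{thm:ETE} gives a Gaussian approximation and exact bands over the whole continuum of treatment pairs, boundary points included, with no upper limit on the quantile level. Its rate is faster than \eqref{eq:HLP}. Up to logarithms, the two conditions in \eqref{eq:HLP} become $k_Nhb_N^2\to0$ and $k_Nh^{2s+1}\to0$, where $s$ is the smoothness in the treatment. The EATE is covered for tail indices below one. Second, Theorems \ref{thm:upper} and \ref{thm:lower} show that, when the first stage is the dominant source of error, the minimax error for the logarithm of either effect is
\[
\{1+o(1)\}\,\{\gamma(t_1)+\gamma(t_2)\}\,\Lambda(\alpha)\,b_N .
\]
Here $\gamma$ is the tail index function, and $\Lambda$ is the explicit function in \eqref{eq:Lambda}, which is bounded when $1-\alpha$ is a power of $1/N$. The estimator attaining this bound does not use $b_N$. Third, in the same regime and for polynomially small $b_N$, Corollary \ref{cor:iff} gives a necessary and sufficient condition for a centered normal limit at a prescribed rate.

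Section \ref{sec:frame} sets out the model. Section \ref{sec:F} treats the survival function, and Section \ref{sec:Q} the quantile and the tail mean. Section \ref{sec:TE} contains the results on the EQTE and EATE, and Section \ref{sec:conc} discusses their scope. All proofs are in the Supplementary Material.

\section{Basic Framework}\label{sec:frame}

Let $T\in[0,1]$ be the treatment, $\X$ a covariate with distribution $F_X$, $Y(t)$ the potential outcomes and $Y=Y(T)$. We observe independent copies $\{T_i,\X_i,Y_i\}_{i=1}^N$. Write $\bar F_t(y)=\PP\{Y(t)>y\}$ and
\[
q_t(\alpha)=\inf\{y:\bar F_t(y)\le1-\alpha\},\qquad \TM_t(\alpha)=\E\{Y(t)\mid Y(t)>q_t(\alpha)\}.
\]
To treat both effects together, let $\theta_t(\alpha)$ stand for $q_t(\alpha)$ or $\TM_t(\alpha)$, and put
\[
\ETE_{t_1,t_2}(\alpha)=\theta_{t_1}(\alpha)/\theta_{t_2}(\alpha).
\]
This is the EQTE in the first case and the EATE in the second.

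Fix $s\ge1$, $\rho>0$, $0<\gamma_-<\gamma_+$ and $L\ge2$. \emph{Every statement about the tail mean or the EATE assumes $\gamma_+<1$.} Let $\bar s=\lceil s\rceil-1$. The H\"older norm $\|f\|_s$ is the sum of the supremum norms of $f,\ldots,f^{(\bar s)}$ and the H\"older constant of $f^{(\bar s)}$ of order $s-\bar s$.

\begin{assumption}\label{as:tail}
There are functions $\gamma:[0,1]\to[\gamma_-,\gamma_+]$ and $c:[0,1]\to(0,\infty)$, with $\|1/\gamma\|_s\le L$ and $\|\log c\|_s\le L$, such that
\[
\left|\log\frac{\bar F_t(y)}{c(t)y^{-1/\gamma(t)}}\right|\le Ly^{-\rho/\gamma(t)}\qquad\text{for all }t\in[0,1],\ y\ge1 .
\]
\end{assumption}

This is a uniform version of the class of Hall (1982) that HLP use in their Remark 1. The remainder is only bounded. It need not have a limit or be smooth in $t$ or $y$. In this class the tail mean is infinite if $\gamma(t)\ge1$.

\begin{assumption}[Unconfoundedness and overlap]\label{as:unconf}
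Given $\X$, the treatment is independent of the potential outcomes, so that $m(y|t,\x)=\PP\{Y(t)>y\mid\X=\x\}$ is the conditional survival function of $Y$ given $(T,\X)=(t,\x)$. The density $f_T$ and the stabilized weight $\pi_0(t,\x)=f_T(t)/f_{T|X}(t|\x)$ take values in $[1/L,L]$.
\end{assumption}

By Bayes' rule, the law of $\X$ given $T=t$ is $dF_X/\pi_0(t,\cdot)$. Hence
\begin{equation}\label{eq:ident}
\E\{\pi_0(T,\X)\one(Y>y)\mid T=t\}=\bar F_t(y),\qquad L^{-1}\le\frac{\PP(Y>y\mid T=t)}{\bar F_t(y)}\le L .
\end{equation}

We write $\ell=\log N$. The letters $C$ and $c_0$ denote large and small positive constants that may change from line to line. The law of the data may depend on $N$, with the constants in the assumptions held fixed. The results are therefore uniform over the model.

\section{A Doubly Robust Survival Estimator and Its Large Sample Properties}\label{sec:F}

We set aside an independent pilot sample of size $N_0\in[N/\ell,N]$, which may thus be a vanishing fraction of the data. Let $\hat\pi$ and $\hat m$ estimate $\pi_0$ and $m$, and write $\hat\pi_i=\hat\pi(T_i,\X_i)$ and $\pi_i=\pi_0(T_i,\X_i)$.

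\begin{assumption}\label{as:first}
There are deterministic sequences $0<\delta_N\to0$ and $\epsilon_N\in(0,1]$, and a constant $\kappa\in(0,1/\gamma_+]$, for which one of the following holds, the inequalities being valid with probability tending to one.

(a) Both estimators are computed from the pilot sample. For all $t$, $\x$ and $y\ge1$, we have $|\hat\pi/\pi_0-1|\le\delta_N$, $0\le\hat m(y|t,\x)\le Ly^{-\kappa}$ and
\[
\int|\hat m(y|t,\x)-m(y|t,\x)|\,dF_X(\x)\le\epsilon_N\bar F_t(y)+\{\bar F_t(y)/N\}^{1/2}.
\]

(b) We have $\hat m=0$ and $\epsilon_N=1$, and $\hat\pi$ is any function of the data with $\max_i|\hat\pi_i/\pi_i-1|\le\delta_N$.
\end{assumption}

Case (b) is the setting of HLP. In case (a), the square root term means that no relative accuracy is required beyond the range of the data. Our upper bounds use the conditions on $\hat m$ only at the thresholds defined below. Put $b_N=\delta_N\epsilon_N$.

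The tuning parameters are a width $h$ and two tail probabilities $p_1>p_2$. Let $J=\lceil\ell\rceil$ and $H=Jh$, with $1/H$ an integer. Divide $[0,1]$ into \emph{blocks} of length $H$, and each block into $J$ \emph{cells} of length $h$. The cells are $I_1,\ldots,I_M$, where $M=1/h$, and $N_j$ is the number of $T_i$ in $I_j$. For $r=1,2$, put $n_r=Nhp_r$ and $\nu_r=(\ell/n_r)^{1/2}$. We always require
\begin{equation}\label{eq:adm}
p_1\to0,\qquad p_2/p_1\to0,\qquad h\ell^2\to0,\qquad \nu_2\to0 .
\end{equation}

On each block, let $u_r$ be the smallest of $1,2,4,\ldots$ that is exceeded by at most $N_0Hp_r$ pilot outcomes whose treatment lies in the block. We suppress the dependence on the block and write $S_r(t)=\bar F_t(u_r)$. The pseudo-outcomes of Kennedy et al.\ (2017), applied to exceedance indicators, are
\[
V_{ri}=\hat\pi_i\{\one(Y_i>u_r)-\hat m(u_r|T_i,\X_i)\}+\frac1{N-1}\sum_{i'\ne i}\hat m(u_r|T_i,\X_{i'}),
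\]
where $u_r$ belongs to the block of $T_i$. On each block, let $\tilde S_r$ be the least squares polynomial of degree $\bar s$ for the points $(T_i,V_{ri})$. Our estimator is
\begin{equation}\label{eq:Shat}
\hat S_r(t)=\tilde S_r(t)+\frac1{N_j}\sum_{T_i\in I_j}\{V_{ri}-\tilde S_r(T_i)\},\qquad t\in I_j .
\end{equation}
Adding back averaged residuals is a form of twicing (Tukey, 1977). The polynomial reduces the smoothing bias, but its signed weights can inflate the first-stage bias by a constant. The cell average removes this inflation, which matters for the exact constant.

The leading stochastic term is
\[
\mathcal E_r(t)=\frac1{N_jS_r(t)}\sum_{T_i\in I_j}\{\pi_i\one(Y_i>u_r)-S_r(T_i)\},\qquad t\in I_j .
\]

\begin{lemma}\label{lem:main}
Suppose Assumptions \ref{as:tail}, \ref{as:unconf}, \ref{as:first} and \eqref{eq:adm} hold. Exclude the event on which the inequalities in Assumption \ref{as:first} fail, and a further event of probability $O(1/N)$. Then, for large $N$, all $t\in[0,1]$ and $r=1,2$, we have $C^{-1}p_r\le S_r(t)\le Cp_r$, $|\mathcal E_r(t)|\le C\nu_r$ and
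\[
\left|\frac{\hat S_r(t)}{S_r(t)}-1-\mathcal E_r(t)\right|\le(1+C/\ell)b_N+C(p_r^\rho+h^s\ell^{2s-1})+C\iota_N\nu_r ,
\]
where $\iota_N=\delta_N+p_1^{\kappa\gamma_-/2}+h^{1/2}+\ell^{-3/2}$. The constants do not depend on the tuning parameters.
\end{lemma}

\section{Estimate the Quantile Function and the Tail Mean Function from Two Thresholds}\label{sec:Q}

We pass a Pareto tail through the two estimated points. With $\hat D(t)=\log\{\hat S_1(t)/\hat S_2(t)\}$, define
\begin{equation}\label{eq:est}
\hat\gamma(t)=\frac{\log(u_2/u_1)}{\hat D(t)},\qquad \hat q_t(\alpha)=u_2\left\{\frac{\hat S_2(t)}{1-\alpha}\right\}^{\hat\gamma(t)},\qquad \widehat\TM_t(\alpha)=\frac{\hat q_t(\alpha)}{1-\hat\gamma(t)} .
\end{equation}
Let $\hat\theta_t(\alpha)$ be the estimator corresponding to $\theta_t(\alpha)$. Where these expressions are undefined or not positive, set them to one. Estimating a tail index from two distant levels goes back to de Haan and Resnick (1980). Ratios of exceedance frequencies are used by Carpentier and Kim (2015), and the extrapolation formula is that of Weissman (1978).

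The error of \eqref{eq:est} has an exact expression. Put
\[
S_r^*(t)=c(t)u_r^{-1/\gamma(t)},\qquad e_r=\log(\hat S_r/S_r^*),\qquad \hat\omega_0=\log\{\hat S_1/(1-\alpha)\}/\hat D ,
\]
where the argument $t$ is omitted. Then $\log\hat q_t(\alpha)=(1-\hat\omega_0)\log u_1+\hat\omega_0\log u_2$ and $\log u_r=\gamma(\log c-\log\hat S_r+e_r)$. Substitution gives, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:identity}
\log\hat q_t(\alpha)-\gamma\log\frac{c}{1-\alpha}=\gamma\{(1-\hat\omega_0)e_1+\hat\omega_0e_2\},\qquad \hat\gamma-\gamma=\frac{\gamma(e_2-e_1)}{\hat D}.
\end{equation}

\begin{assumption}\label{as:rate}
We have $n_2\ge N^{c_0}$ for some $c_0>0$, $p_2/p_1\to0$, and
\[
\Delta_N:=\sqrt{n_2}\,(b_N+p_1^\rho+h^s\ell^{2s-1})+\delta_N\sqrt\ell+1/\ell\to0 .
\]
\end{assumption}

Under this assumption $p_1$, $h$ and $\nu_2$ are bounded by negative powers of $N$, so \eqref{eq:adm} holds. For $\alpha\in[1-p_2,1)$, the relevant scale is
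\begin{equation}\label{eq:scale}
\varrho_N(\alpha)=\frac1{\sqrt{n_2}}\left[1+\frac{\log\{p_2/(1-\alpha)\}}{\log(p_1/p_2)}\right].
\end{equation}
Let $\chi(t)=0$ for the quantile and $\chi(t)=1/\{1-\gamma(t)\}$ for the tail mean. Define
\[
\omega=\frac{\log\{S_1/(1-\alpha)\}+\chi}{\log(S_1/S_2)},\qquad \mathcal L(t,\alpha)=\gamma\{(1-\omega)\mathcal E_1+\omega\mathcal E_2\}.
\]
Let $\hat\omega$ be the plug-in estimator of $\omega$. For $t\in I_j$, put
\[
\hat\psi_i(t,\alpha)=\frac{\hat\gamma(t)\hat\pi_i\one(T_i\in I_j)}{N_j}\left\{(1-\hat\omega)\frac{\one(Y_i>u_1)}{\hat S_1(t)}+\hat\omega\frac{\one(Y_i>u_2)}{\hat S_2(t)}\right\}
\]
and $\hat\sigma^2(t,\alpha)=\sum_i\hat\psi_i^2(t,\alpha)$. Let $\D$ be the $\sigma$-field generated by the pilot sample and $T_1,\ldots,T_N$, and let $\sigma^2(t,\alpha)=\mathrm{var}\{\mathcal L(t,\alpha)\mid\D\}$.

\begin{thm}\label{thm:Q}
Suppose Assumptions \ref{as:tail}, \ref{as:unconf}, \ref{as:first} and \ref{as:rate} hold. On a sufficiently rich probability space there is a process $\mathbb G$ which, given $\D$, is centered Gaussian with the covariance function of $\mathcal L$, and which has the following property. With probability tending to one, for all $t\in[0,1]$ and $\alpha\in[1-p_2,1)$,
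\[
\left|\log\frac{\hat\theta_t(\alpha)}{\theta_t(\alpha)}-\mathbb G(t,\alpha)\right|\le C\Delta_N\varrho_N(\alpha),\quad C^{-1}\le\frac{\sigma(t,\alpha)}{\varrho_N(\alpha)}\le C,\quad \left|\frac{\hat\sigma(t,\alpha)}{\sigma(t,\alpha)}-1\right|\le\frac{C\Delta_N}{\sqrt\ell}.
\]
\end{thm}

Given $\D$, the restrictions of $\mathbb G$ to different cells are independent. The theorem covers the intermediate and the extreme case together.

\section{Estimate and Infer the EQTE and EATE over All Treatments}\label{sec:TE}

\subsection{Gaussian Approximation and Simultaneous Bands}

Put $\widehat\ETE_{t_1,t_2}=\hat\theta_{t_1}/\hat\theta_{t_2}$ and $\hat\sigma^2_{t_1,t_2}(\alpha)=\hat\sigma^2(t_1,\alpha)+\hat\sigma^2(t_2,\alpha)$. Let $\mathcal U_N=[0,1]^2\times[1-p_2,1)$. We calibrate the band by the multiplier method of Chernozhukov, Chetverikov and Kato (2014). Let $\xi_i$ be independent standard normal variables, and let $\hat z$ be the conditional $(1-\alpha_0)$-quantile, given the data, of
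\begin{equation}\label{eq:boot}
\sup_{(t_1,t_2,\alpha)\in\mathcal U_N}\frac{|\sum_i\xi_i\{\hat\psi_i(t_1,\alpha)-\hat\psi_i(t_2,\alpha)\}|}{\hat\sigma_{t_1,t_2}(\alpha)} .
\end{equation}

\begin{thm}\label{thm:ETE}
Suppose the conditions of Theorem \ref{thm:Q} hold.

(i) With probability tending to one,
\[
\sup_{\mathcal U_N}\frac1{\varrho_N(\alpha)}\left|\log\frac{\widehat\ETE_{t_1,t_2}(\alpha)}{\ETE_{t_1,t_2}(\alpha)}-\{\mathbb G(t_1,\alpha)-\mathbb G(t_2,\alpha)\}\right|\le C\Delta_N .
\]
For fixed $t_1\ne t_2$ and any $\alpha_N\in[1-p_2,1)$, the logarithm in this display divided by $\hat\sigma_{t_1,t_2}(\alpha_N)$ converges in distribution to $N(0,1)$.

(ii) If also $\Delta_N\sqrt\ell\to0$, then for every $\alpha_0\in(0,1)$,
\[
\PP\left\{\left|\log\frac{\widehat\ETE_{t_1,t_2}(\alpha)}{\ETE_{t_1,t_2}(\alpha)}\right|\le\hat z\,\hat\sigma_{t_1,t_2}(\alpha)\ \text{ for all }(t_1,t_2,\alpha)\in\mathcal U_N\right\}\to1-\alpha_0 .
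\]
\end{thm}

\begin{rem}
To compare with HLP, take $k_N=Np_2$, $\hat m=0$ and $s=1$, and suppose $k_Nh\ge N^{c_0}$. For the Hall class with Lipschitz parameters, their bias conditions take the form $\sqrt{k_Nh}(\delta_N+h\ell+p_2^\rho)\to0$. One can then always choose $p_1$ so that Assumption \ref{as:rate} holds. In the extreme case, the ratio of \eqref{eq:scale} to the rate in \eqref{eq:HLP} is
\[
1/\log\{p_2/(1-\alpha)\}+1/\log(p_1/p_2)\to0 .
\]
If the weights or the bandwidth restrict $k_N$ so much that $\sqrt{k_Nh}\,p_2^\rho$ is polynomially small, this ratio can be made $O(1/\log N)$. Taking $\epsilon_N\to0$ or $s>1$ allows polynomial gains. For example, with known weights the best exponent of $1/N$ rises from $(3+1/\rho)^{-1}$ to $(2+1/s+1/\rho)^{-1}$.
\end{rem}

\begin{rem}
The logarithm in \eqref{eq:HLP} does multiply the error of the weights. Let $\gamma$ be constant, let the covariate $U$ be a fair sign, and take $f_{T|U}(t|u)=1+\delta_Nu(1-2t)$ and $\hat\pi=1$. With $z=\gamma^{-1}\log y$, let
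\[
m(y|t,u)=e^{-z}\{1+u\varphi(z)\},\qquad \varphi(z)=c_0\min[\{z-\log(N/k_N)\}_+,K],
\]
where $c_0(K+1)<1$. The true EQTE is one, but the weighted conditional survival function is $e^{-z}\{1+\delta_N(1-2t)\varphi(z)\}$. The Hill formula of HLP uses finitely many tail probabilities $\upsilon k_N/N$. If $K$ exceeds each $\log(1/\upsilon)$, this formula maps the weighted survival function to $\gamma\{1+c_0\delta_N(1-2t)+O(\delta_N^2)\}$. Even without sampling or smoothing error, the resulting log EQTE is therefore off by an amount of exact order $\delta_N\log[k_N/\{N(1-\alpha)\}]$.
\end{rem}

\subsection{The Exact Cost of the First Stage}

We now turn to the case in which the first stage limits the accuracy:
\begin{equation}\label{eq:regime}
\frac{\log(1/b_N)}{\log N}\to a,\qquad 0\le a<a^*:=\frac1{2+1/s+1/\rho}.
\end{equation}
The value $a=0$ allows arbitrarily slow convergence of the weights. Measure the depth of a level by $\lambda(\alpha)=\log\{1/(1-\alpha)\}/\log N$, and define
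\begin{equation}\label{eq:Lambda}
\lambda_1=\frac a\rho,\qquad \lambda_2=1-\Big(2+\frac1s\Big)a,\qquad \Lambda(\alpha)=\max\left\{1,\frac{2\lambda(\alpha)-\lambda_1-\lambda_2}{\lambda_2-\lambda_1}\right\}.
\end{equation}
Condition \eqref{eq:regime} says that $\lambda_1<\lambda_2$. At depths below $\lambda_1$, the error of the Pareto approximation can exceed $b_N$. At depths beyond $\lambda_2$, the sampling error exceeds $b_N$. Put
\[
R_N(t_1,t_2,\alpha)=\{\gamma(t_1)+\gamma(t_2)\}\Lambda(\alpha)b_N,\qquad \mathcal A_N=[1-(b_N/\ell)^{1/\rho},1).
\]

To place the thresholds at these two depths without knowing $b_N$, we use a comparison rule in the manner of Lepski (1990). For $\tau>0$, let $\hat q^{\,\tau}$ be the estimator \eqref{eq:est} with
\begin{equation}\label{eq:tuning}
p_1=\tau^{1/\rho},\qquad h=\frac1{J\lceil\ell\tau^{-1/s}\rceil},\qquad p_2=\frac{\ell}{Nh\tau^2}.
\end{equation}
The grid consists of those $\tau=2^{-k}/\ell$, $k\ge0$, for which $p_2\le p_1/\ell$. Let
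\[
d(\tau)=\sup_{t\in[0,1],\,\alpha\in(0,1)}\frac{|\log\hat q^{\,\tau}_t(\alpha)-\log\hat q^{\,2\tau}_t(\alpha)|}{1+\lambda(\alpha)} .
\]
Let $\hat\tau$ be the smallest grid point such that $d(\tau)\le\tau\ell^3$ at all grid points $\tau\in[\hat\tau,1/\ell)$. We write $\widehat\ETE^{\,\hat\tau}$ for the resulting estimator.

\begin{thm}\label{thm:upper}
Suppose Assumptions \ref{as:tail}, \ref{as:unconf}, \ref{as:first} and \eqref{eq:regime} hold. For every $\eta>0$, with probability tending to one,
\[
\left|\log\frac{\widehat\ETE^{\,\hat\tau}_{t_1,t_2}(\alpha)}{\ETE_{t_1,t_2}(\alpha)}\right|\le(1+\eta)R_N(t_1,t_2,\alpha)\qquad\text{for all }t_1,t_2\in[0,1],\ \alpha\in\mathcal A_N .
\]
The same holds with $\gamma$ replaced by $\hat\gamma^{\hat\tau}$ in $R_N$.
\end{thm}

If $b_N$ is known, this is a simultaneous band with coverage tending to one. We next show that its constant cannot be reduced, even at a single pair and a single level.

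Fix $\gamma_0:[0,1]\to(\gamma_-,\gamma_+)$ with $\|1/\gamma_0\|_s<L$. Under $P_0$, let $T$ and $\X$ be independent and uniform on $[0,1]$, and let $m(y|t,\x)=y^{-1/\gamma_0(t)}$ for $y\ge1$. Suppose the first stage returns $\hat\pi=1$ and $\hat m=y^{-1/\gamma_0(t)}$. When $\epsilon_N=1$, it may return $\hat m=0$ instead. Let $\mathcal P_N$ be the set of laws that satisfy Assumptions \ref{as:tail} and \ref{as:unconf} and the inequalities in Assumption \ref{as:first}(a) for this first stage. The procedures below may use both samples and know $\delta_N$, $\epsilon_N$ and all constants.

\begin{thm}\label{thm:lower}
Suppose $\delta_N\to0$, $\epsilon_N\in(0,1]$ and \eqref{eq:regime} holds. Fix $t_1\ne t_2$ and $\eta\in(0,1)$, let $\alpha_N\in\mathcal A_N$, and evaluate $\ETE$ and $R_N$ at $(t_1,t_2,\alpha_N)$.

(i) Every positive estimator $\widetilde\ETE$ satisfies
\[
\liminf_{N\to\infty}\sup_{P\in\mathcal P_N}P\{|\log(\widetilde\ETE/\ETE)|\ge(1-\eta)R_N\}\ge\tfrac12 .
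\]

(ii) Every confidence interval for $\log\ETE$ whose coverage is at least $1-\alpha_0-o(1)$ uniformly over $\mathcal P_N$ has length at least $2(1-\eta)R_N$ with $P_0$-probability at least $1-2\alpha_0-o(1)$.
\end{thm}

For example, let $s=3$, $\rho=1$, $\delta_N=N^{-1/8}$ and $1-\alpha=1/N$. Every rate allowed by \eqref{eq:HLP} is slower than $N^{-1/8}\log N$. With weights alone, the minimax error is asymptotically $2\{\gamma(t_1)+\gamma(t_2)\}N^{-1/8}$. With a regression adjustment of accuracy $\epsilon_N=N^{-1/8}$, it is $8\{\gamma(t_1)+\gamma(t_2)\}N^{-1/4}$.

Call a sequence $\bar\sigma_N$ \emph{attainable} if some estimator satisfies $\log(\widetilde\ETE/\ETE)/\sigma_N\to N(0,1)$ in distribution along every sequence of laws and first stages obeying Assumptions \ref{as:tail}, \ref{as:unconf} and \ref{as:first}. Here $\sigma_N$ may be random, with $0<\sigma_N\le C\bar\sigma_N$ with probability tending to one.

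\begin{cor}\label{cor:iff}
In the setting of Theorem \ref{thm:lower}, suppose $a>0$, $\delta_N\sqrt\ell\to0$ and $N(1-\alpha_N)=O(1)$. Then $\bar\sigma_N$ is attainable if and only if
\[
\delta_N\epsilon_N\,\frac{\log\{1/(1-\alpha_N)\}}{\log N}=o(\bar\sigma_N).
\]
\end{cor}

\section{Conclusion and Discussion}\label{sec:conc}

Extrapolating a doubly robust survival estimator from two thresholds gives inference for the EQTE and EATE over all treatments and all high levels. Under \eqref{eq:regime} it is also minimax, including the constant.

The results have the following limits. Our tail assumption is uniform in the treatment, whereas that of HLP is pointwise, and Theorem \ref{thm:ETE} needs polynomially many exceedances per cell. The tuning uses $s$ and $\rho$. We make no optimality claim for $a\ge a^*$. The lower bound concerns the model in which only the accuracy of the first stage is known, so further structure in the covariates may permit smaller errors. Finally, several remainders decay only logarithmically, and we have not studied finite-sample performance.

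\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

All inequalities are for sufficiently large $N$. Besides the inequalities of Bernstein and Chernoff, we use the following two results.

\emph{Gaussian coupling} (Zaitsev, 1987; see Berthet and Mason, 2006, for this form). Let $W_i$ be finitely many independent centered vectors in $\mathbb R^2$ with $|W_i|\le K$, and let $\eta>0$. On a sufficiently rich probability space there is a centered Gaussian vector $Z$ with the covariance of $\sum_iW_i$ such that $\PP(|\sum_iW_i-Z|>\eta)\le C\exp\{-\eta/(CK)\}$. The constant is universal.

\emph{Nazarov's inequality} (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). Let $Z_1,\ldots,Z_k$, $k\ge3$, be centered and jointly Gaussian with variances at least $c_0$. Then $\PP(z<\max_iZ_i\le z+\eta)\le C\eta\sqrt{\log k}$ for all $z$ and all $\eta>0$, where $C$ depends only on $c_0$.

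\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:pareto}
Under Assumption \ref{as:tail}, uniformly in $t$ as $p\to0$,
\[
\log q_t(1-p)=\gamma(t)\log\frac{c(t)}p+O(p^\rho),\qquad \log\frac{\TM_t(1-p)}{q_t(1-p)}=-\log\{1-\gamma(t)\}+O(p^\rho).
\]
\end{lemma}

\begin{proof}
Let $y_\pm=(c/p)^\gamma\exp(\pm Kp^\rho)$. For fixed $K$ and small $p$,
\[
|\log\{\bar F_t(y_\pm)/p\}\pm Kp^\rho/\gamma|\le2Le^{L\rho}p^\rho .
\]
For large $K$ this gives $\bar F_t(y_+)<p<\bar F_t(y_-)$, which proves the first claim. With $q=q_t(1-p)$, we have $\TM_t(1-p)/q=1+\int_1^\infty\bar F_t(qv)/\bar F_t(q)\,dv$. The integrand is $v^{-1/\gamma}\{1+O(p^\rho)\}$ uniformly in $v\ge1$, which proves the second.
\end{proof}

\begin{lemma}\label{lem:design}
Suppose Assumptions \ref{as:tail} and \ref{as:unconf} and \eqref{eq:adm} hold. There is an event $\Omega_N\in\D$ of probability $1-O(1/N)$ on which $N_j\asymp Nh$ and $S_r(t)\asymp S_r^*(t)\asymp p_r$, uniformly in $j$, $t$ and $r$.
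\end{lemma}

\begin{proof}
The claim on $N_j$ follows from Chernoff's inequality, since $Nh/\ell\to\infty$. Fix a block $B$ with left endpoint $t_B$. Since $1/\gamma$ is Lipschitz and $H\ell\to0$,
\[
\bar F_t(y)\asymp c(t)y^{-1/\gamma(t)}\asymp y^{-1/\gamma(t_B)}\qquad\text{for }t\in B,\ 1\le y\le N^{2\gamma_+}.
\]
By \eqref{eq:ident}, the number of pilot exceedances of such a $y$ in $B$ is binomial with mean of exact order $N_0Hy^{-1/\gamma(t_B)}$. As $1/N\le p_r\to0$, there are powers of two $y_-<y_+$, both within a constant factor of $p_r^{-\gamma(t_B)}$, at which this mean is at least $2N_0Hp_r$ and at most $N_0Hp_r/2$, respectively. Also $N_0Hp_r\ge n_r$ and $n_r/\ell\to\infty$. Chernoff's inequality gives $y_-<u_r\le y_+$ with probability $1-O(N^{-3})$. A union bound over the blocks completes the proof.
\end{proof}

In the next lemma and in the proof of Lemma \ref{lem:main}, we fix $r$ and drop it from the notation. Put $V_i^0=\pi_i\one(Y_i>u)$.

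\begin{lemma}\label{lem:sums}
Assume the conditions of Lemma \ref{lem:main}. Let $I$ be a cell or a block, and put $\nu_I=\{\ell/(N|I|p)\}^{1/2}$. Let $w_i$ be $\D$-measurable weights that vanish for $T_i\notin I$ and satisfy $0\le w_i\le C/(N|I|)$. On $\Omega_N$ and the event in Assumption \ref{as:first}, except with probability $O(N^{-3})$,
\begin{align}
\Big|\sum_iw_i\{V_i^0-S(T_i)\}\Big|&\le Cp\nu_I,\label{eq:sum1}\\
\Big|\sum_iw_i(V_i-V_i^0)\Big|&\le b_N\sum_iw_iS(T_i)+Cp\nu_I(\delta_N+u^{-\kappa/2}+|I|^{1/2}).\label{eq:sum2}
\end{align}
\end{lemma}

\begin{proof}
On $\Omega_N$, at most $CN|I|$ weights are nonzero, and $\nu_I\le1$. Suppose that, given $\D$, variables $W_i$ are independent with $|W_i|\le K$ and $\E(W_i^2\mid\D)\le K^2p$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Big|\sum_iw_i\{W_i-\E(W_i\mid\D)\}\Big|\le CKp\nu_I
\end{equation}
with conditional probability $1-O(N^{-3})$. By \eqref{eq:ident}, this applies to $V_i^0$ with $K=C$ and yields \eqref{eq:sum1}. In case (b) of Assumption \ref{as:first}, $|V_i-V_i^0|\le\delta_NV_i^0$, so \eqref{eq:sum2} follows from \eqref{eq:sum1}.

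In case (a), let $\bar m(t)=\int\hat m(u|t,\x)\,dF_X(\x)$. For $t\in I$ we have $\bar m(t)\le2S(t)+\{S(t)/N\}^{1/2}\le Cp$. Write
\[
V_i-V_i^0=W_i'-W_i''+\bar m(T_i)+W_i''',
\]
where $W_i'=(\hat\pi_i-\pi_i)\one(Y_i>u)$, $W_i''=\hat\pi_i\hat m(u|T_i,\X_i)$, and $W_i'''$ is the leave-one-out average in $V_i$ minus $\bar m(T_i)$.

To bound $W_i'''$, condition only on the pilot sample and $T_i$. It is then a centered average of $N-1$ independent bounded variables with second moments at most $Cp$. Bernstein's inequality and a union bound give
\[
\max_{T_i\in I}|W_i'''|\le C(p\ell/N)^{1/2}=Cp\nu_I|I|^{1/2}
\]
except with probability $O(N^{-3})$.

Next, \eqref{eq:bern} applies to $W_i'$ with $K=C\delta_N$ and to $W_i''$ with $K=Cu^{-\kappa/2}$. Finally, for $T_i=t$,
\[
\E(W_i'-W_i''\mid\D)+\bar m(t)=\int\Big\{\frac{\hat\pi(t,\x)}{\pi_0(t,\x)}-1\Big\}\{m(u|t,\x)-\hat m(u|t,\x)\}\,dF_X(\x).
\]
This is at most $b_NS(t)+C(p/N)^{1/2}$ in absolute value. Adding the bounds proves \eqref{eq:sum2}.
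\end{proof}

\begin{lemma}\label{lem:anti}
Let $\Z=(\Z_1,\ldots,\Z_M)$ consist of independent $N(0,I_2)$ vectors, where $N^{c_0}\le M\le N$. Let $\mathcal V\subset\mathbb R^{2M}$ consist of vectors of norm at most $2$, each involving at most two of the $\Z_j$. Suppose $\mathcal V$ contains $\lfloor M/2\rfloor$ orthonormal vectors. If $\eta_N\sqrt\ell\to0$, then uniformly in $\mathcal V$ and $z$,
\[
\PP\Big(\Big|\sup_{v\in\mathcal V}|v^\top\Z|-z\Big|\le\eta_N\Big)\to0 .
\]
\end{lemma}

\begin{proof}
With probability tending to one, $\max_j|\Z_j|\le2\sqrt\ell$, and the maximum over the orthonormal vectors exceeds $\sqrt{c_0\ell}$. On this event $|v^\top\Z|\le3|v|\sqrt\ell$ for every $v$ involving at most two of the $\Z_j$. Vectors of norm below $\sqrt{c_0}/4$ can therefore be discarded. For each pair of indices, choose a $1/N$-net among the remaining vectors. The nets have at most $CN^6$ elements in total, and passing to them changes the supremum by at most $3\sqrt\ell/N$. Now apply Nazarov's inequality to the variables $\pm v^\top\Z$ with $v$ in the nets.
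\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}

\begin{proof}
Apply Lemma \ref{lem:sums} to every cell with weights $1/N_j$. Apply it also to every block with weights $(NH)^{-1}\{(T_i-t_B)/H\}^k$, $0\le k\le\bar s$. The total exceptional probability is $O(1/N)$. The bounds on $S$ and $\mathcal E$ follow from Lemma \ref{lem:design} and \eqref{eq:sum1}. We prove the expansion in three steps, on a fixed block $B$.

\textbf{Step 1.} Assumption \ref{as:tail} gives $|S-S^*|\le Cp^{1+\rho}$ on $B$. Since $\log u\le C\ell$, the function $\log S^*$ has H\"older norm at most $C\ell$. As $s\ge1$, the rescaled function $v\mapsto\log\{S^*(t_B+v/\ell)/S^*(t_B)\}$ has bounded H\"older norm on $[0,H\ell]\subset[0,1]$. So does its exponential. Let $P$ be the Taylor polynomial of $S^*$ of degree $\bar s$ at $t_B$. Then on $B$,
\[
|S^*-P|\le Cp(H\ell)^s,
\]
and $S^*-P$ has Lipschitz constant at most $Cp\ell(H\ell)^{s-1}$. Hence the oscillation of $S-P$ over a cell is at most $Cp\{(H\ell)^s/J+p^\rho\}$.

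\textbf{Step 2.} Let $Q=\tilde S-P$, with supremum norm $\|Q\|$ on $B$. Since $Q$ has bounded degree, $|Q'|\le C\|Q\|/H$. Thus $|Q|\ge\|Q\|/2$ on an interval of length $c_0H$, which contains a fixed fraction of the cells of $B$. By Lemma \ref{lem:design} and the normal equations,
\[
c_0NH\|Q\|^2\le\sum_{T_i\in B}Q(T_i)^2=\sum_{T_i\in B}Q(T_i)\{V_i-P(T_i)\}.
\]
Expand $Q$ in powers of $(t-t_B)/H$. Its coefficients are at most $C\|Q\|$. Step 1 and Lemma \ref{lem:sums}, with $\nu_B=\nu/\sqrt J$, give
\[
\|Q\|\le Cp\{b_N+\nu/\sqrt J+p^\rho+(H\ell)^s\}.
\]
The oscillation of $Q$ over a cell is at most $C\|Q\|/J$, and $(H\ell)^s/J\le Ch^s\ell^{2s-1}$. The oscillation of $\tilde S-S$ over a cell is therefore at most
\begin{equation}\label{eq:osc}
Cp\,(b_N/\ell+\nu\ell^{-3/2}+p^\rho+h^s\ell^{2s-1}).
\end{equation}

\textbf{Step 3.} For $t\in I_j$, definition \eqref{eq:Shat} gives
\[
\hat S(t)-S(t)=S(t)\mathcal E(t)+\frac1{N_j}\sum_{T_i\in I_j}(V_i-V_i^0)+\frac1{N_j}\sum_{T_i\in I_j}\{(\tilde S-S)(t)-(\tilde S-S)(T_i)\}.
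\]
Bound the second term by \eqref{eq:sum2} and the third by \eqref{eq:osc}. We have $\sup_{I_j}S/S(t)\le1+C(h\ell+p^\rho)$, $h\ell\le1/\ell$ and $u^{-\kappa/2}\le Cp_1^{\kappa\gamma_-/2}$. Division by $S(t)\asymp p$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Q}}

\begin{proof}
\textbf{Step 1.} Work on the event of Lemma \ref{lem:main}. Since $p_1$, $h$ and $\nu_2$ are polynomially small, $\iota_N\nu_2+\nu_2^2\le C\Delta_N/\sqrt{n_2}$. Also $\log(S_r/S_r^*)=O(p_r^\rho)$. Hence, uniformly in $t$,
\[
e_r=\mathcal E_r+O(\Delta_N/\sqrt{n_2}),\qquad |e_r|+|\hat S_r/S_r-1|\le C\nu_2 .
\]
Both $\hat D$ and $\log(S_1/S_2)$ equal $\log(p_1/p_2)+O(1)$, which diverges. By \eqref{eq:identity}, $|\hat\gamma-\gamma|\le C\nu_2$. Moreover, uniformly in $t$ and $\alpha\ge1-p_2$,
\[
\omega=\{1+o(1)\}\sqrt{n_2}\,\varrho_N(\alpha)\ge\tfrac12,\qquad |\hat\omega-\omega|\le C\nu_2\omega .
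\]
For the quantile $\hat\omega=\hat\omega_0$, so \eqref{eq:identity} and Lemma \ref{lem:pareto} give
\begin{equation}\label{eq:lin}
|\log\{\hat\theta_t(\alpha)/\theta_t(\alpha)\}-\mathcal L(t,\alpha)|\le C\Delta_N\varrho_N(\alpha).
\end{equation}
For the tail mean, Lemma \ref{lem:pareto} shows that the log error has the additional term
\[
\log\frac{1-\gamma}{1-\hat\gamma}+O(p_2^\rho)=\frac{\gamma\chi(\mathcal E_2-\mathcal E_1)}{\log(S_1/S_2)}+O(\Delta_N/\sqrt{n_2}).
\]
The leading term is the contribution of $\chi$ to $\mathcal L$. Thus \eqref{eq:lin} holds in both cases.

\textbf{Step 2.} Let $\zeta_j\in\mathbb R^2$ have coordinates $n_r^{-1/2}\sum_{T_i\in I_j}\{\pi_i\one(Y_i>u_r)-S_r(T_i)\}$. Given $\D$, these vectors are independent and centered. Denote their covariance matrices by $\Sigma_j$. By \eqref{eq:ident},
\[
L^{-1}S_r(T_i)\le\E\{\pi_i^2\one(Y_i>u_r)\mid\D\}\le LS_r(T_i).
\]
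On $\Omega_N$, the diagonal entries of $\Sigma_j$ are therefore bounded above and away from zero. The off-diagonal entry is $O\{(p_2/p_1)^{1/2}\}$. So the eigenvalues lie in $[1/C,C]$.

The summands of $\zeta_j$ are bounded by $Cn_2^{-1/2}$. Apply the Gaussian coupling conditionally on $\D$, independently in each cell. We obtain conditionally independent $N(0,I_2)$ vectors $\Z_j$ such that, with probability $1-O(1/N)$,
\[
\max_j|\zeta_j-\Sigma_j^{1/2}\Z_j|\le C\ell/\sqrt{n_2}\le C\Delta_N .
\]
For $t\in I_j$ we have $\mathcal L(t,\alpha)=\beta^\top\zeta_j$, where
\[
\beta=\beta(t,\alpha)=\frac{\gamma}{N_j}\left(\frac{(1-\omega)\sqrt{n_1}}{S_1},\ \frac{\omega\sqrt{n_2}}{S_2}\right)^{\!\top},\qquad |\beta|\asymp\varrho_N(\alpha).
\]
Define $\mathbb G(t,\alpha)=\beta^\top\Sigma_j^{1/2}\Z_j$. Together with \eqref{eq:lin}, this proves the first two claims.

\textbf{Step 3.} Let $\hat\beta$ be the plug-in estimator of $\beta$. By Step 1, $|\hat\beta-\beta|\le C\nu_2|\beta|$. Let $\hat\Sigma_j$ have entries
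\[
(n_rn_{r'})^{-1/2}\sum_{T_i\in I_j}\hat\pi_i^2\one(Y_i>u_r)\one(Y_i>u_{r'}),
\]
so that $\hat\sigma=|\hat\Sigma_j^{1/2}\hat\beta|$. With $\pi_i$ in place of $\hat\pi_i$, these entries are within $C\nu_2$ of their conditional means for all $j$, by \eqref{eq:bern}, with probability $1-O(1/N)$. The means differ from the entries of $\Sigma_j$ by $O(p_1)$. Restoring $\hat\pi_i$ changes each entry by a factor $1+O(\delta_N)$. The matrix square root is Lipschitz on matrices with eigenvalues in $[1/C,C]$. Therefore, with probability tending to one and uniformly in $(t,\alpha)$,
\begin{equation}\label{eq:coef}
|\hat\Sigma_j^{1/2}\hat\beta-\Sigma_j^{1/2}\beta|\le C(\delta_N+\nu_2+p_1)\sigma(t,\alpha)\le C\Delta_N\ell^{-1/2}\sigma(t,\alpha).
\end{equation}
This proves the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ETE}}

\begin{proof}
The bound in (i) follows from Theorem \ref{thm:Q} by subtraction. Fixed $t_1\ne t_2$ eventually lie in different cells. Their Gaussian terms are then conditionally independent, which gives the normal limit.

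For (ii), let $\mathbb T$ be the supremum over $\mathcal U_N$ of $|\log(\widehat\ETE/\ETE)|/\hat\sigma_{t_1,t_2}$, and let
\[
\mathbb M(\Z)=\sup_{\mathcal U_N}\frac{|\mathbb G(t_1,\alpha)-\mathbb G(t_2,\alpha)|}{\{\sigma^2(t_1,\alpha)+\sigma^2(t_2,\alpha)\}^{1/2}} .
\]
With probability tending to one, $\max_j|\Z_j|\le2\sqrt\ell$, and Theorem \ref{thm:Q} then gives $|\mathbb T-\mathbb M(\Z)|\le C\Delta_N$.

Given the data, the process $\sum_i\xi_i\hat\psi_i(t,\alpha)$ has the law of $\hat\beta^\top\hat\Sigma_j^{1/2}\Z_j^*$, where $\Z^*$ is a new standard Gaussian vector. By \eqref{eq:coef}, this version of \eqref{eq:boot} is within $C\Delta_N$ of $\mathbb M(\Z^*)$ whenever $\max_j|\Z_j^*|\le2\sqrt\ell$.

On $\Omega_N$, Lemma \ref{lem:anti} applies to $\mathbb M$ conditionally on $\D$, because disjoint pairs of cells supply orthonormal vectors. Thus the conditional distribution function $\Psi$ of $\mathbb M$ has increments $o(1)$ over all intervals of length $C\Delta_N$. Two consequences follow. The distribution function of \eqref{eq:boot} is uniformly within $o_p(1)$ of $\Psi$, so $\Psi(\hat z)\to1-\alpha_0$ in probability. Also $\Psi(\mathbb T)=\Psi\{\mathbb M(\Z)\}+o_p(1)$ converges in distribution to the uniform law. Since
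\[
\{\Psi(\mathbb T)<\Psi(\hat z)\}\subset\{\mathbb T\le\hat z\}\subset\{\Psi(\mathbb T)\le\Psi(\hat z)\},
\]
the coverage tends to $1-\alpha_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
\textbf{Step 1.} Under \eqref{eq:tuning}, $h\asymp\tau^{1/s}\ell^{-2}$, $p_1^\rho=\nu_2=\tau$ and $p_2/p_1\asymp\ell^3/(N\tau^{1/a^*})$. The grid thus has $O(\ell)$ points, its smallest point is $N^{-a^*+o(1)}$, and \eqref{eq:adm} holds uniformly over it. With probability tending to one, Lemma \ref{lem:main} applies at all grid points simultaneously. We work on this event. Taking logarithms in that lemma gives
\begin{equation}\label{eq:er}
|e_r|\le\{1+o(1)\}b_N+C\tau
\end{equation}
uniformly in $t$, $r$ and $\tau$. Also $\hat D\ge1$, so $|\hat\omega_0|\le C\ell\{1+\lambda(\alpha)\}$ for all $\alpha\in(0,1)$. By \eqref{eq:identity},
\begin{equation}\label{eq:dtau}
d(\tau)\le C(b_N+\tau)\ell .
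\end{equation}

\textbf{Step 2.} Consider grid points in $[b_N/(2\ell^4),\,2b_N/\ell]$. Uniformly over these, \eqref{eq:er} gives $|e_r|\le\{1+o(1)\}b_N$, and \eqref{eq:regime} gives $\log\hat S_r=-\{\lambda_r+o(1)\}\ell$. Hence
\[
\hat\omega_0=\frac{\lambda(\alpha)-\lambda_1+o(1)}{\lambda_2-\lambda_1+o(1)},\qquad |\hat\gamma-\gamma|\le Cb_N/\ell .
\]
For $\alpha\in\mathcal A_N$ we have $\lambda(\alpha)\ge\lambda_1-o(1)$ and $1+\lambda(\alpha)\le C\Lambda(\alpha)$. Therefore
\[
|1-\hat\omega_0|+|\hat\omega_0|=\max(1,|2\hat\omega_0-1|)=\{1+o(1)\}\Lambda(\alpha).
\]
On $\mathcal A_N$ the remainders in Lemma \ref{lem:pareto} are $O(b_N/\ell)$. By \eqref{eq:identity}, uniformly in $t$ and $\alpha\in\mathcal A_N$,
\begin{equation}\label{eq:sharp}
|\log\{\hat q^{\,\tau}_t(\alpha)/q_t(\alpha)\}|\le\{1+o(1)\}\gamma(t)\Lambda(\alpha)b_N .
\end{equation}

\textbf{Step 3.} Since $a<a^*$, the grid extends below $b_N/\ell^5$. By \eqref{eq:dtau}, every comparison with $\tau\ge b_N/\ell$ is passed. Thus $\hat\tau\le2b_N/\ell$. Let $\tau^\dagger$ be the largest grid point not exceeding $b_N/\ell^4$, and put $\tau^\circ=\max(\hat\tau,\tau^\dagger)$. Step 2 applies to $\tau^\circ$. The definition of $\hat\tau$ gives
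\[
\sup_{t,\alpha}\frac{|\log\hat q^{\,\hat\tau}_t(\alpha)-\log\hat q^{\,\tau^\circ}_t(\alpha)|}{1+\lambda(\alpha)}\le\sum_{\hat\tau\le\tau<\tau^\circ}d(\tau)\le\tau^\dagger\ell^3\le b_N/\ell .
\]
So \eqref{eq:sharp} holds for $\hat\tau$. Letting $\alpha\to1$ in this display gives $|\hat\gamma^{\hat\tau}-\hat\gamma^{\tau^\circ}|\le b_N/\ell^2$, and hence $|\hat\gamma^{\hat\tau}-\gamma|\le Cb_N/\ell$. By Lemma \ref{lem:pareto}, \eqref{eq:sharp} then holds for the tail mean too, and $\gamma$ may be replaced by $\hat\gamma^{\hat\tau}$. Adding the bounds at $t_1$ and $t_2$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We tilt the Pareto line as far as the first-stage error permits, as in optimal recovery (Donoho, 1994). The tilt is concealed by random signs on a fine partition of the covariate space, a device that goes back to Robins and Ritov (1997). It suffices to prove both claims with $1-2\eta$ in place of $1-\eta$, for $\eta<1/2$.

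\textbf{Step 1: the alternatives.} Put
\[
w=\{b_N\log(1/b_N)\}^{1/s},\qquad z_1=\rho^{-1}\log(1/b_N),\qquad z_2=\log(Nwb_N^2).
\]
Then $w\to0$, $z_1\to\infty$ and $z_r/\ell\to\lambda_r$. Let $\varphi$ be continuous, and linear on $[0,z_1]$ and on $[z_1,\infty)$, with
\[
\varphi(0)=0,\qquad \varphi(z_2)=1,\qquad \varphi(z_1)=\begin{cases}-1&\text{if }\lambda(\alpha_N)\ge\lambda_2,\\ \phantom{-}1&\text{otherwise.}\end{cases}
\]
Its Lipschitz constant is $o(1)$. For $z\ge z_1$ we have $\varphi(z)=\varphi_0+\varphi_1z$, where $|\varphi_0|\le C$ and $0\le\varphi_1\le C/\ell$. Let $\bar\varphi=\min(\varphi,1)$. Then $|\bar\varphi|\le1$ and $\varphi-\bar\varphi=\varphi_1(z-z_2)_+$.

Take a smooth $g$ supported on $[-1,1]$ with $0\le g\le g(0)=1$. The two hypotheses correspond to the two signs in
\[
G(t)=\pm(1-\eta)b_N\big[g\{(t-t_1)/w\}-g\{(t-t_2)/w\}\big].
\]
We have $|G|\le(1-\eta)b_N$ and $\|G\|_s\le Cb_Nw^{-s}\to0$. For $y\ge1$, put $z=\log y/\gamma_0(t)$ and define
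\[
\bar F_t(y)=\exp\{-z+G(t)\varphi(z)\},\qquad A(t,z)=\frac{\exp\{-G(t)\bar\varphi(z)\}-1}{\delta_N}.
\]
Then $|A|\le(1-\eta/2)\epsilon_N$ and $A(t,0)=0$. The Lipschitz constant of $A$ in $z$ is $o(1)$.

Let $\X$ be uniform on $[0,1]$. Divide $[0,1]$ into $N^3$ equal intervals. On each, let $U(\x)$ equal $+1$ on one half and $-1$ on the other, in either order. Choose $\varsigma:[0,1]\to\{-1,1\}$ with integral zero and with $\varsigma=1$ on the support of $G$. Set
\[
f_{T|X}(t|\x)=1+\delta_N\varsigma(t)U(\x),\qquad m(y|t,\x)=\bar F_t(y)\{1+U(\x)A(t,z)\}.
\]
We have $m(1|t,\x)=1$, and $\partial_z\log m=-1+o(1)$ almost everywhere. So $m$ is a survival function. Generate $Y(t)$ by applying its quantile function to an independent uniform variable. Since $\E U(\X)=0$, the counterfactual survival function is $\bar F_t$ and $f_T=1$.

\textbf{Step 2: all these laws belong to $\mathcal P_N$.} Assumption \ref{as:unconf} holds by construction, and $|\hat\pi/\pi_0-1|=\delta_N$. For Assumption \ref{as:tail}, take
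\[
\log c=\varphi_0G,\qquad 1/\gamma=(1-\varphi_1G)/\gamma_0 .
\]
The range and norm conditions hold because $\|G\|_s\to0$. The remainder vanishes for $z\ge z_1$. For $z\le z_1$ it is at most
\[
o(1)\,b_N(z_1-z)\le o(1)\,b_Ne^{\rho(z_1-z)}=o(1)\,e^{-\rho z},
\]
and in this range $e^{-\rho z}=\{1+o(1)\}y^{-\rho/\gamma(t)}$.

It remains to check $\hat m$. If $\hat m=0$ and $\epsilon_N=1$, there is nothing to prove. Otherwise $\hat m=e^{-z}\le y^{-\kappa}$ and
\[
\int|\hat m-m|\,dF_X\le(1-\eta/2)\epsilon_N\bar F_t(y)+|\bar F_t(y)-e^{-z}| .
\]
For $z\le2\ell$ we have $|\varphi|\le C$, so the last term is at most $C\delta_N\epsilon_N\bar F_t(y)\le(\eta/2)\epsilon_N\bar F_t(y)$. For $z>2\ell$ we have $\bar F_t(y)=e^{-\{1+o(1)\}z}$. The last term is then at most $e^{-0.9z}$, whereas $\{\bar F_t(y)/N\}^{1/2}\ge e^{-0.8z}$. Thus Assumption \ref{as:first}(a) holds.

\textbf{Step 3: the hypotheses cannot be distinguished.} Choose the order of the signs independently and fairly on the $N^3$ intervals. Let $\mathbb Q_\pm$ be the resulting mixture laws of all $N'=N+N_0\le2N$ observations. With probability $1-O(1/N)$, the covariates lie in distinct intervals. Given such covariates, the $U(\X_i)$ are independent fair signs. The pairs $(T_i,Y_i)$ are then independent, with a common law that does not depend on the covariates. Under this law $T$ is uniform and
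\begin{align*}
\PP(Y>y\mid T=t)&=\tfrac12\sum_{u=\pm1}\{1+\delta_N\varsigma(t)u\}\bar F_t(y)\{1+uA(t,z)\}\\
&=\bar F_t(y)\{1+\delta_NA(t,z)\}=\exp\{-z+\varphi_1G(t)(z-z_2)_+\}.
\end{align*}
This law differs from that of $(T,Y)$ under $P_0$ only on the event where $G(T)\ne0$ and $\log Y/\gamma_0(T)>z_2$. The event has the same probability under both laws, at most $4we^{-z_2}$. Given the event and $T$, the excess over $z_2$ is exponential with rate $1-\varphi_1G(T)$ instead of $1$. The Kullback--Leibler divergence per observation is therefore at most
\[
Cwe^{-z_2}(b_N/\ell)^2=C/(N\ell^2).
\]
By Pinsker's inequality,
\begin{equation}\label{eq:TV}
\|\mathbb Q_\pm-P_0^{\otimes N'}\|_{\mathrm{TV}}\le C/\ell .
\end{equation}

\textbf{Step 4: the effects are separated.} Let $z_\alpha=\lambda(\alpha_N)\ell$, so that $z_\alpha\ge z_1+\rho^{-1}\log\ell$. By construction $\varphi(z_\alpha)=\{1+o(1)\}\Lambda(\alpha_N)$. The $\alpha_N$-quantile corresponds to the solution of $z-G(t)\varphi(z)=z_\alpha$. The left side is increasing in $z$ and is at most $z_1+b_N$ at $z_1$. So the solution exceeds $z_1$, where the tail is exactly Pareto. It follows that
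\[
\log q_t(\alpha_N)=\gamma_0(t)\left\{z_\alpha+\frac{G(t)\varphi(z_\alpha)}{1-\varphi_1G(t)}\right\},\qquad \TM_t(\alpha_N)=\frac{q_t(\alpha_N)}{1-\gamma(t)} .
\]
Also $\gamma-\gamma_0=O(b_N/\ell)$. Let $\vartheta_0$ and $R_N^0$ be the values of $\log\ETE$ and $R_N$ under $P_0$. Under the two hypotheses, whatever the order of the signs, $R_N=\{1+o(1)\}R_N^0$ and $\log\ETE$ equals
\begin{equation}\label{eq:sep}
\vartheta_\pm=\vartheta_0\pm\{1-\eta+o(1)\}R_N^0 .
\end{equation}

Any estimate of $\log\ETE$ is at distance at least $(\vartheta_+-\vartheta_-)/2$ from one of $\vartheta_+$ and $\vartheta_-$. By \eqref{eq:TV}, the probabilities of these two events under $\mathbb Q_+$ and $\mathbb Q_-$, respectively, sum to at least $1-o(1)$. A supremum over $\mathcal P_N$ dominates each mixture, so (i) follows. An interval as in (ii) contains $\vartheta_\pm$ with $\mathbb Q_\pm$-probability at least $1-\alpha_0-o(1)$. By \eqref{eq:TV}, it contains both points with $P_0$-probability at least $1-2\alpha_0-o(1)$. With \eqref{eq:sep}, this proves (ii).
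\end{proof}

\subsection{Proof of Corollary \ref{cor:iff}}

\begin{proof}
Here $\liminf\lambda(\alpha_N)\ge1>\lambda_2$, so $\Lambda(\alpha_N)\asymp\lambda(\alpha_N)$.

Suppose $b_N\lambda(\alpha_N)=o(\bar\sigma_N)$, and put $K_N=\min[\ell,\bar\sigma_N/\{b_N\lambda(\alpha_N)\}]\to\infty$. Take $p_1$ and $h$ from \eqref{eq:tuning} with $\tau=b_N/\ell$, and choose $p_2$ so that $n_2=(K_Nb_N)^{-2}$. Then $n_2=N^{2a+o(1)}$ and $p_r=N^{-\lambda_r+o(1)}$. Assumption \ref{as:rate} holds, $1-\alpha_N\le p_2$, and $\varrho_N(\alpha_N)\le CK_Nb_N\lambda(\alpha_N)\le C\bar\sigma_N$. Theorems \ref{thm:Q} and \ref{thm:ETE}(i) show that $\bar\sigma_N$ is attainable.

Conversely, suppose $\bar\sigma_N$ is attainable. Convergence along every sequence of laws implies that the distribution functions converge to the standard normal distribution function $\Phi$ uniformly over $\mathcal P_N$. Hence
\[
\mathbb Q_+(\log\widetilde\ETE\le\vartheta_+)\to\tfrac12,\qquad \mathbb Q_-(\log\widetilde\ETE\le\vartheta_+)\ge\Phi\Big(\frac{\vartheta_+-\vartheta_-}{C\bar\sigma_N}\Big)-o(1).
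\]
By \eqref{eq:TV}, the two probabilities differ by $o(1)$. Thus $\vartheta_+-\vartheta_-=o(\bar\sigma_N)$, and \eqref{eq:sep} gives the condition.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Ai, C., Huang, W. and Zhang, Z. (2026). Data-driven uniform inference for general continuous treatment models via minimum-variance weighting. arXiv:2602.01595.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. \emph{IMS Lecture Notes Monogr. Ser.} 51, 155--172.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.

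Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.

de Haan, L. and Resnick, S. I. (1980). A simple asymptotic estimate for the index of a stable distribution. \emph{J. R. Stat. Soc. B} 42, 83--87.

Deuber, D., Li, J., Engelke, S. and Maathuis, M. H. (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. \emph{J. Amer. Statist. Assoc.} 119, 2206--2216.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

Hall, P. (1982). On some simple estimates of an exponent of regular variation. \emph{J. R. Stat. Soc. B} 44, 37--42.

Huang, W., Li, S. and Peng, L. (2022). Extreme continuous treatment effects: Measures, estimation and inference. arXiv:2209.00246.

Huang, W., Li, S. and Peng, L. (2025). Estimation and inference for extreme continuous treatment effects. \emph{J. Bus. Econom. Statist.}

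Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{J. R. Stat. Soc. B} 79, 1229--1245.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Li, M. and Castro-Camilo, D. (2026). Tail-calibrated estimation of extreme quantile treatment effects. arXiv:2603.23309.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

Takatsu, K. and Westling, T. (2025). Debiased inference for a covariate-adjusted regression function. \emph{J. R. Stat. Soc. B} 87, 33--55.

Tan, J., Blanchet, J. and Syrgkanis, V. (2025). Estimation of treatment effects in extreme and unobserved data. arXiv:2506.14051.

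Tukey, J. W. (1977). \emph{Exploratory Data Analysis}. Addison-Wesley.

Uehara, E. (2026). Stop suppressing the tail: Causal inference for extreme events. arXiv:2605.27474.

Wang, X., Cai, J.-J., Wang, H. J., Shi, J. Q. and Tang, Y. (2026). Causal inference for heterogeneous extreme quantiles with heavy-tailed outcomes. arXiv:2609.03933.

Wang, Y., Ji, J. and Chen, L. (2026). Estimation of extreme conditional quantile treatment effects. arXiv:2612.25722.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73, 812--815.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74, 535--566.

Zhang, Y. (2018). Extremal quantile treatment effects. \emph{Ann. Statist.} 46, 3707--3740.

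\endgroup
\end{document}
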